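# The Price of Smooth Regret in Stochastic Bandits: Sharp Thresholds for Index Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a single run, the classical index policies keep pulling the bad arm in long bursts, whereas Thompson Sampling and MED end up pulling it at isolated times. Boone (2023) measured this with the *sliding regret*, and proved it to be the worst possible for indexes satisfying nine regularity conditions. We determine when the bursts are really forced, for two Bernoulli arms and with no regularity beyond monotonicity. Asymptotic optimality does not force them: KL-UCB, fed with suitably rounded empirical means, is a deterministic and asymptotically optimal index policy with optimal sliding regret on every instance. They are forced at the second order. Ask that the pseudo-regret follow the Lai–Robbins curve within $\sqrt{\log t}\,(\log\log t)^\alpha$. A consistent monotone index policy can do so with optimal sliding regret on every instance if and only if $\alpha>2$, and on almost every instance if and only if $\alpha>1$. The randomized policy MED achieves $\alpha=0$. The same thresholds govern the expected regret of policies with a finite-time guarantee.

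## 1 Introduction

In a stochastic bandit, a learner repeatedly chooses an arm and collects a reward drawn from the unknown distribution of that arm. With two Bernoulli arms of means $\mu_1>\mu_2$, its *pseudo-regret* is $\Delta:=\mu_1-\mu_2$ times the number of pulls of arm 2. By Lai and Robbins (1985), no consistent policy does asymptotically better than the curve
$$t\mapsto \frac{\Delta\log t}{\mathrm{kl}(\mu_2,\mu_1)}.\tag{1}$$
This curve is attained by index policies such as KL-UCB (Garivier and Cappé, 2011; Cappé et al., 2013) and IMED (Honda and Takemura, 2015). It is also attained by randomized policies such as Thompson Sampling (Kaufmann et al., 2012) and MED (Honda and Takemura, 2011).

The two families do not follow the curve in the same way. Boone (2023) introduced the *sliding regret*, the largest pseudo-regret that keeps recurring on windows of a given length. He showed that it is minimal for Thompson Sampling and MED, and maximal for every index satisfying nine conditions (A1–9). His conclusion is that index algorithms cannot avoid linear sliding regret.

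However, condition (A8) says that a success of the bad arm raises its index, which is close to being the burst itself. So it remains to decide whether bursts come from the formulas in use, or from the very fact of being an efficient index policy. Later work on local regret has turned to Markov decision processes (Boone and Gaujal, 2025), and the single-run limit theorems of Fan and Glynn (2022) and Han (2026) concern specific algorithms.

### 1.1 Our Contributions

We settle this question in Boone's setting of two Bernoulli arms.

Our first result, Theorem 8, is that bursts can be avoided. We round the empirical means in KL-UCB to a grid that is refined and shifted on a fixed schedule. The policy remains deterministic, monotone and asymptotically optimal. Yet on every instance, its late pulls of the bad arm are geometrically spaced, with the best possible ratio.

Our second result, Theorem 9, is that avoiding bursts has a price, whatever the index. It assumes no continuity, differentiability or optimism. The two results match in the exponent $\alpha$ (Theorem 4), as summarized below.

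| Policies within $\sqrt{\log t}\,(\log\log t)^\alpha$ of (1) | Sliding regret |
|---|---|
| Monotone index, $\alpha\le1$ | maximal on almost every instance |
| Monotone index, $1<\alpha\le2$ | can be minimal almost everywhere, but is maximal on a dense set |
| Monotone index, $\alpha>2$ | can be minimal on every instance |
| MED, already with $\alpha=0$ | minimal on every instance |

Here is where the exponents come from. A monotone index assigns to each state of the bad arm a *deadline* for its next pull. To follow (1), successes must bring the deadline forward on average, and a burst occurs when a success does so. The way out is to gather all these decreases into rare *cliffs*, which the random walk of rewards may miss.

After about $2^k$ pulls, the walk has spread $2^{k/2}$, and the required accuracy puts cliffs at most about $2^{k/2}k^\alpha$ apart. A typical instance therefore meets a cliff at scale $k$ with probability of order $k^{-\alpha}$, while a few instances are fully exposed. Moving the cliffs shares the risk among all instances, but each then bears a risk of order $k^{-\alpha/2}$. The two series converge for $\alpha>1$ and $\alpha>2$ respectively.

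Several of our tools have a history. Cover (1973) combined the law of the iterated logarithm with a null set of exceptional means to make finitely many errors. Dembo and Peres (1994) found topological obstructions to such guarantees. Rounding is a standard way to stabilize an estimate (see Impagliazzo et al., 2022), and our second moment arguments follow Kochen and Stone (1964). To our knowledge, the moving grid that removes the exceptional set and the two lower bounds are new.

## 2 Preliminaries

An *instance* is a pair of distinct means in $(0,1)$. Policies do not know which arm is better, and we state results for $\mu_2<\mu_1$. We write $\kappa:=\mathrm{kl}(\mu_2,\mu_1)$. We set $\mathrm{kl}^+(x,y):=\mathrm{kl}(x,y)$ if $x<y$ and $\mathrm{kl}^+(x,y):=0$ otherwise.

The arm pulled at time $t$ is $A_t$, and $N_a(t)$ counts the pulls of arm $a$ before $t$. The rewards of each arm are drawn in advance. The average of the first $n$ rewards of arm $a$ is $\hat\mu_{a,n}$, and $\hat\mu_a(t):=\hat\mu_{a,N_a(t)}$. For arm 2 we also write $S_n:=n\hat\mu_{2,n}$, and $t_n$ is the time of its $(n+1)$-th pull. The notation $X_t=\mathrm O_P(a_t)$ means that $\lim_{C\to\infty}\limsup_t\Pr(|X_t|>Ca_t)=0$.

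**Definition 1.** The *sliding regret* (Boone, 2023) is
$$\mathrm{SliReg}(T):=\limsup_{t\to\infty}\sum_{i=1}^T(\mu_1-\mu_{A_{t+i}}).$$
On a given instance, a policy is *smooth* if almost surely $\mathrm{SliReg}(T)=\Delta$ for all $T\ge1$. It is *bumpy* if almost surely $\mathrm{SliReg}(T)=T\Delta$ for all $T\ge1$.

A policy is *consistent* if its expected regret is $\mathrm o(t^\epsilon)$ on every instance, for every $\epsilon>0$. It has a *finite-time guarantee* if there is a constant $C$ such that, for all instances and all $t\ge3$, the expected number of pulls of the bad arm before $t$ is at most $C(\log(t)/\Delta)^C$. This implies consistency.

**Lemma 2.** *Under a consistent policy, almost surely, $N_2(t)\to\infty$ and $N_2(t)\le t^{1/20}$ for all large $t$.*

**Proof.** The event $\{\sup_tN_2(t)\le n\}$ involves only the first $n$ rewards of arm 2. If it had positive probability, it would also have positive probability after raising $\mu_2$ above $\mu_1$, and the regret would then be linear. For the upper bound, Markov's inequality shows that $\Pr(N_2(2^{j+1})>2^{j/20})$ is summable in $j$. ∎

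An *index policy* pulls each arm once, and then pulls an arm maximizing $I_a(t)=I(\hat\mu_a(t),\hat\mu_{-a}(t),N_a(t),t)$, with ties broken in a fixed order. Here $-a$ is the other arm. Since $t=N_1(t)+N_2(t)+1$, the decision is a function of $(x,n,y,m)=(\hat\mu_2,N_2,\hat\mu_1,N_1)$, defined for all $x,y\in[0,1]$. We make one assumption on it.

**Assumption (M)** (Monotonicity). *There is $n_0\ge1$ such that, whenever $m\ge n\ge n_0$, the decision to pull arm 2 at $(x,n,y,m)$ is preserved by decreasing $y$ and by increasing $m$.*

Such a policy is called *monotone*. Boone's condition (A1) asks that $I$ be non-decreasing in $\hat\mu_a$ and $t$, and non-increasing in $\hat\mu_{-a}$ and $N_a$. It implies (M) if, in addition, $I$ does not increase when $N_a$ and $t$ both grow by one at fixed means, for $N_a\ge N_{-a}\ge n_0$. This covers UCB, MOSS, KL-UCB and IMED.

Some assumption of this kind is needed for the question to have content. A rule with arbitrary dependence on $t$ could simply forbid the empirically worse arm unless $t$ is a perfect square.

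## 3 The Sliding Regret and the Accuracy of a Policy

For $\alpha\ge0$, put $g(x):=\sqrt x\,(\log x)^\alpha$.

**Definition 3.** A policy is *$\alpha$-accurate* on an instance if
$$N_2(t)=\frac{\log t}\kappa+\mathrm O_P\big(g(\log t)\big).$$

The counterpart of this property in expectation is the second-order regret bound
$$\mathbb E[N_2(t)]\le\frac{\log t}\kappa+\mathrm O\big(g(\log t)\big).\tag{2}$$
KL-UCB satisfies (2) with $\alpha=0$ (Cappé et al., 2013). Recall that a set is *meagre* if it is a countable union of nowhere dense sets. Its complement in an interval, called *comeagre*, is dense and uncountable.

**Theorem 4.** *Consider the consistent monotone index policies that are $\alpha$-accurate on every instance.*

1. *If $\alpha>2$, one of them is smooth on every instance.*
2. *If $\alpha>1$, one of them is smooth whenever $\mu_2$ lies outside a fixed Lebesgue-null set.*
3. *If $\alpha\le2$, each of them is, for almost every $\mu_1$, bumpy for a comeagre set of $\mu_2\in(0,\mu_1)$.*
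4. *If $\alpha\le1$, each of them is, for almost every $\mu_1$, bumpy for almost every $\mu_2\in(0,\mu_1)$.*

*The four statements also hold for the class of monotone index policies that have a finite-time guarantee and satisfy (2) on every instance.*

Statements 1 and 2 are proved in Section 4, and statements 3 and 4 in Section 5.

### 3.1 From Expected Regret to Accuracy

The next proposition shows that the second class of Theorem 4 is contained in the first. It is therefore enough to construct policies in the second class and to prove lower bounds for the first.

**Proposition 5.** *A policy with a finite-time guarantee is $\alpha$-accurate on every instance where it satisfies (2).*

The proof, in Appendix A, is a change of measure with a vanishing gap. Garivier et al. (2019) use a uniform guarantee in the same way to obtain second-order lower bounds.

### 3.2 Application: MED

After pulling each arm once, MED draws arm $a$ with probability proportional to $\exp(-N_a(t)\,\mathrm{kl}(\hat\mu_a(t),\max_b\hat\mu_b(t)))$. It reads the same statistics as an index policy, and its probability of pulling arm 2 is monotone in the sense of (M). Thus it differs from the policies of Theorem 4 only by being randomized.

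**Proposition 6.** *MED has a finite-time guarantee. On every instance, it satisfies (2) with $\alpha=0$ and is smooth.*

Smoothness is due to Boone (2023). Appendix A proves the whole statement. So the price in Theorem 4 disappears with randomization.

## 4 The Smooth Regret of Rounded KL-UCB

KL-UCB has bursts because its estimate of $\mu_2$ rises after every success. We replace this estimate by one that almost surely stops rising. Throughout the section, $\alpha>1$.

### 4.1 An Estimate That Stops Increasing

For $k\ge0$, let
$$M_k:=\lceil(k+k_0)^\alpha\rceil,\qquad\delta_k:=M_k2^{-k/2},$$
where $k_0$ is large enough that $M_{k+1}\le1.1M_k$ for all $k$. Then $11\delta_{k+1}\le9\delta_k$. For $2^k\le n<2^{k+1}$, define the *moving rounding*
$$q_n(x):=\delta_k\left(10+\left\lceil\frac{x-i(n)2^{-k/2}}{\delta_k}\right\rceil\right),\qquad i(n):=\left\lfloor M_k\frac{n-2^k}{2^k}\right\rfloor.$$
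The range $[2^k,2^{k+1})$ is thus cut into $M_k$ blocks, on each of which $i(n)\in\{0,\dots,M_k-1\}$ is constant. From one block to the next, the jump points of $q_n$ move up by $2^{-k/2}$. The *static rounding* is defined in the same way with $i(n):=0$.

In both cases,
$$x+9\delta_k<q_n(x)<x+11\delta_k.\tag{3}$$
Moreover, $q_n(x)$ is non-decreasing in $x$ and non-increasing in $n$. The latter is clear within a dyadic range, and follows from (3) between two ranges.

**Lemma 7.** *Let $Q_n:=q_n(\hat\mu_{2,n})$. In each of the following cases, almost surely $Q_{n+1}\le Q_n$ for all large $n$:*

1. *the rounding is moving, $\alpha>2$, and $\mu_2\in(0,1)$ is arbitrary;*
2. *the rounding is static, $\alpha>1$, and $\mu_2$ lies outside a fixed null set.*

**Proof.** (**STEP 1**) Let $\rho_k:=2^{-k/2}\sqrt{\log k}$. By the law of the iterated logarithm, almost surely, for all large $k$ we have $|\hat\mu_{2,n}-\mu_2|\le\rho_k$ for all $n\in[2^k,2^{k+1}]$.

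Suppose that $Q_{n+1}>Q_n$ with $2^k\le n<2^{k+1}$ and $k$ this large. Then $q_n(\hat\mu_{2,n+1})\ge Q_{n+1}>q_n(\hat\mu_{2,n})$. Hence $q_n$ has a jump point $z$ with
$$\hat\mu_{2,n}\le z<\hat\mu_{2,n+1}\quad\text{and}\quad|z-\mu_2|\le\rho_k.\tag{4}$$

(**STEP 2**) For the static rounding, $z\in\delta_k\mathbb Z$. The set of means within $\rho_k$ of this grid has measure $\mathrm O(\rho_k/\delta_k)=\mathrm O(k^{-\alpha}\sqrt{\log k})$, which is summable. So almost every $\mu_2$ belongs to finitely many of these sets. This proves case 2.

(**STEP 3**) For the moving rounding, $z=j2^{-k/2}$ with $j\equiv i(n)$ modulo $M_k$. At most $2\sqrt{\log k}+1$ integers $j$ satisfy $|z-\mu_2|\le\rho_k$. Each of them determines the block $\{a,\dots,a+d-1\}$ containing $n$, and $d\le2^k/M_k+1$.

Fix such a $j$. By (4), the sequence $u\mapsto S_u-uz$ changes sign on $[a,a+d]$. Therefore
$$|S_a-az|\le D+d\rho_k,\qquad\text{where }D:=\max_{0\le u\le d}|S_{a+u}-S_a-u\mu_2|.$$
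The variable $D$ is independent of $S_a$, and $\mathbb E[D]\le\sqrt d$ by Doob's inequality. The atoms of $S_a$ have mass $\mathrm O(2^{-k/2})$. So the displayed event has probability
$$\mathrm O\big(2^{-k/2}(1+\sqrt d+d\rho_k)\big)=\mathrm O(M_k^{-1/2}).$$
Summing over $j$, the probability that (4) occurs at scale $k$ is $\mathrm O(k^{-\alpha/2}\sqrt{\log k})$. For $\alpha>2$, the Borel–Cantelli lemma gives case 1. ∎

### 4.2 The Sliding Regret of Rounded KL-UCB

Let $\ell(t):=\log t+3\log\log t$. *Rounded KL-UCB* is the index policy with
$$I_a(t):=\max\Big\{y\in[0,1]:\ N_a(t)\,\mathrm{kl}^+\big(q_{N_a(t)}(\hat\mu_a(t)),y\big)\le\ell(t)\Big\}.$$
It satisfies (A1). It also satisfies (M), because $q_m(y)$ and $\ell(m+n+1)/m$ are non-increasing in $m$ for $m\ge n\ge2$. It escapes Boone's theorem because a step function does not satisfy the differential conditions (A7–8).

**Theorem 8.** *With either rounding, Rounded KL-UCB has a finite-time guarantee and satisfies (2) on every instance. In both cases of Lemma 7, and for every $\mu_1>\mu_2$, it is smooth. More precisely,*
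$$\liminf_{n\to\infty}\frac{t_{n+1}}{t_n}\ge e^{\kappa}\quad\text{almost surely.}$$

**Proof.** (**STEP 1**) The bounds in expectation follow from (3) and the usual analysis of KL-UCB, see Appendix A. In particular, Lemma 2 applies. The rest of the proof is pathwise.

(**STEP 2**) We have $N_1(t)\sim t$. By (3), the law of the iterated logarithm and Pinsker's inequality, $I_1(t)=\mu_1+\mathrm O(t^{-1/3})$. Also $Q_n\to\mu_2$.

Consider a large time $t$ with $N_2(t)=n$. Arm 2 is pulled if $\ell(t)>n\,\mathrm{kl}(Q_n,I_1(t))$, and is not pulled if the reverse strict inequality holds. Since $n\le t^{1/20}$, this threshold equals $W_n+\mathrm o(1)$, where $W_n:=n\,\mathrm{kl}(Q_n,\mu_1)$. Looking at the times $t_n$ and $t_n-1$, we obtain
$$\ell(t_n)\ge W_n-\mathrm o(1),\qquad\text{and}\qquad\ell(t_n)\le W_n+\mathrm o(1)\ \text{ if }t_n>t_{n-1}+1.$$

(**STEP 3**) By Lemma 7, eventually $Q_{n+1}\le Q_n<\mu_1$. Hence $W_{n+1}-W_n\ge\mathrm{kl}(Q_{n+1},\mu_1)=\kappa+\mathrm o(1)$. So if $n$ is large and $t_n>t_{n-1}+1$, then
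$$\ell(t_{n+1})-\ell(t_n)\ge\kappa-\mathrm o(1),$$
and in particular $t_{n+1}>t_n+1$. Arm 1 is pulled infinitely often, so $t_n>t_{n-1}+1$ holds for arbitrarily large $n$. By induction, it holds for all large $n$. Since $t\ell'(t)\to1$, the last display gives the claim. ∎

The ratio $e^\kappa$ cannot be improved. A larger one would give $N_2(t)\le(1-\epsilon)\log(t)/\kappa$ for all large $t$ with positive probability, which Lai and Robbins (1985) exclude for consistent policies. Together with Proposition 5, Theorem 8 proves statements 1 and 2 of Theorem 4.

## 5 General Index Algorithms

We now show that no monotone index achieves better exponents. The argument applies to other regret curves than (1), so we state it for a general rate $\gamma$.

**Theorem 9.** *Fix a consistent monotone index policy. The following holds for almost every $\mu_1$. Let $\gamma:(0,\mu_1)\to(0,\infty)$ be of class $C^1$, with*
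$$\frac{\mathrm d}{\mathrm dx}\,\frac{\gamma(x)}{1-x}<0.\tag{5}$$
*Let $\mathcal S$ be the set of $\mu_2\in(0,\mu_1)$ for which the policy is not bumpy and*
$$N_2(t)=\frac{\log t}{\gamma(\mu_2)}+\mathrm O_P\big(g(\log t)\big).\tag{6}$$
*Then $\mathcal S$ is meagre if $\alpha\le2$, and null if $\alpha\le1$.*

The proof has three parts. We first describe the policy by deadlines that depend on arm 2 only. We then show that, unless the policy is bumpy, the rewards eventually avoid the cliffs of these deadlines. Finally, we show that (6) creates too many cliffs for this to happen.

### 5.1 Deadlines in the Asymptotic Regime

For $n\ge n_0$, $0\le s\le n$ and $y\in[0,1]$, define the logarithmic deadline
$$F(n,s;y):=\log\min\{m\ge n:\text{ arm 2 is pulled at }(s/n,n,y,m)\}\in[0,\infty].$$
Set $F:=0$ for $n<n_0$, and extend $F$ to $y\notin[0,1]$ by its boundary values. By (M), $F$ is non-decreasing in $y$. Also by (M), when $m\ge n\ge n_0$, arm 2 is pulled if and only if $\log m\ge F(n,s;y)$.

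Write $F(n,s):=F(n,s;\mu_1)$, and let $F_n^*$ be the largest finite value among the $F(k,S_k)$, $0\le k\le n$. Let $m_n:=N_1(t_n)$.

**Lemma 10.** *For almost every $\mu_1$ and every $\mu_2<\mu_1$, the following hold almost surely.*

1. *Let $\epsilon>0$. For all large $m$ and all $(n,s)$ with $n_0\le n\le m^{1/10}$, the decision at $(s/n,n,\hat\mu_{1,m},m)$ is arm 2 if $F(n,s)\le\log m-\epsilon$, and arm 1 if $F(n,s)\ge\log m+\epsilon$.*
2. *$F(n,S_n)$ is finite for all large $n$, and $F_n^*=\log m_n+\mathrm o(1)=\log t_n+\mathrm o(1)$.*

**Proof.** (**STEP 1**) Put $F_k:=\min(F,2k)$ and
$$\omega_k(y):=\sum_{s\le n\le e^{k/10}}\Big(F_k(n,s;y+e^{-k/3})-F_k(n,s;y-e^{-k/3})\Big).$$
By monotonicity, each term is non-negative and has integral at most $4ke^{-k/3}$ in $y$. There are $\mathrm O(e^{k/5})$ terms, so $\sum_k\int_0^1\omega_k<\infty$. Hence $\omega_k(\mu_1)\to0$ for almost every $\mu_1$. Fix such a $\mu_1$.

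For large $m$ and $k=\lceil\log m\rceil$, we have $|\hat\mu_{1,m}-\mu_1|\le e^{-k/3}$. Therefore $F_k(n,s;\hat\mu_{1,m})$ and $F_k(n,s;\mu_1)$ differ by at most $\omega_k(\mu_1)$ whenever $n\le m^{1/10}$. The truncation at $2k$ does not affect comparisons with $\log m\pm\epsilon$. This proves claim 1.

(**STEP 2**) By Lemma 2, claim 1 applies to all late decisions of the run. Arm 2 is pulled from state $(k,S_k)$ when $N_1=m_k$. So $F(k,S_k)\le\log m_k+\mathrm o(1)$, and this value is eventually finite. As $m_n$ increases to infinity, $F^*_n\le\log m_n+\mathrm o(1)$.

Conversely, let $k\le n$ be the first index with $m_k=m_n$. It tends to infinity with $n$. Arm 2 was declined in state $(k,S_k)$ when $N_1=m_k-1$, so $F(k,S_k)\ge\log m_n-\mathrm o(1)$. Finally, $m_n\sim t_n$ by Lemma 2. ∎

From now on, $\mu_1$ is fixed as in Lemma 10.

### 5.2 Local Behavior and Cliffs

Given a window length $T$, consider the latest deadline along a streak of successes,
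$$V(n,s):=\max_{0\le j<T}F(n+j,s+j).$$

**Lemma 11.** *If the policy is not bumpy on $(\mu_1,\mu_2)$, there is $T$ such that almost surely:*

1. *$\liminf_n\big(V(n,S_n)-F_n^*\big)\ge0$;*
2. *for every $\eta>0$, the inequality $V(n+1,S_n+1)<V(n,S_n)-\eta$ holds for finitely many $n$.*

**Proof.** We use twice a consequence of Lévy's zero–one law. If a property of the first $n$ rewards of arm 2 holds for infinitely many $n$, then almost surely infinitely many of these $n$ are followed by $T$ successes.

(**STEP 1**) Choose $T$ with $\Pr(\mathrm{SliReg}(T)=T\Delta)<1$. Since $F_n^*\to\infty$, the limit inferior in claim 1 is unchanged by finite permutations of the rewards of arm 2. By the Hewitt–Savage law, it is almost surely constant.

Suppose that this constant is negative. Then for some $\epsilon>0$, there are infinitely many $n$ that satisfy $V(n,S_n)\le F_n^*-2\epsilon$ and are followed by $T$ successes. For large such $n$, Lemma 10 gives
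$$F(n+j,S_{n+j})\le\log m_n-\epsilon\quad\text{for all }j<T.$$
Moreover $n+T\le m_n^{1/10}$ by Lemma 2. So by Lemma 10, arm 2 is pulled $T$ times in a row from time $t_n$. This contradicts the choice of $T$.

(**STEP 2**) If $V(n+1,S_n+1)<V(n,S_n)-\eta$, then the maximum defining $V(n,S_n)$ is attained at $j=0$. For large $n$, this gives $V(n,S_n)\le F_n^*$. If the next reward is a success, it follows that $V(n+1,S_{n+1})<F^*_{n+1}-\eta$. By claim 1 this happens finitely often, which proves claim 2. ∎

A success leaves the number of failures unchanged, so it is convenient to index the walk by failures. Consider a coin of bias $p$ and odds $r=p/(1-p)$, and denote its law by $\Pr_r$. Let $Y_f$ be the number of successes before the $f$-th failure. Then $(Y_f)$ is a random walk with geometric steps of mean $r$. The next lemma is the core of the lower bound, and is proved in Appendix B.

**Lemma 12.** *Let $[a,b]\subset(0,\infty)$ and $\eta>0$. Let $\psi$ be a $C^1$ function on $[a,b]$ with $\psi'\le-2\eta$. Let $V_f:\mathbb N\to[0,\infty]$, $f\ge1$, be arbitrary functions, and call $s$ a* cliff *of $V_f$ if $V_f(s+1)<V_f(s)-\eta$. Let $\mathcal A$ be the set of $r\in[a,b]$ such that, under $\Pr_r$,*

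- *(a) $V_f(Y_f)=f\psi(r)+\mathrm O_P(g(f))$;*
- *(b) almost surely, $Y_f$ is a cliff of $V_f$ for finitely many $f$.*

*Then $\mathcal A$ is meagre if $\alpha\le2$, and null if $\alpha\le1$.*

**Proof of Theorem 9.** (**STEP 1**) Define $\psi(r):=\gamma(p)/(1-p)$, where $p=r/(1+r)$. By (5), $\psi'<0$. Let $p=\mu_2\in\mathcal S$, take $T$ from Lemma 11, and set $V_f(s):=V(f+s,s)$. Let $\nu_f:=f+Y_f$ be the rank of the $f$-th failure of arm 2, so that $V_f(Y_f)=V(\nu_f,S_{\nu_f})$. Claim 2 of Lemma 11 gives (b), for every $\eta>0$.

(**STEP 2**) We check (a). Applying (6) at the times $\lceil\exp(n\gamma(p)\pm Cg(n))\rceil$ with $C$ large shows that $\log t_n=n\gamma(p)+\mathrm O_P(g(n))$. By Lemma 10, the same estimate holds for $F_n^*$. The sequence $F_n^*$ is non-decreasing, and $\nu_f=f/(1-p)+\mathrm O_P(\sqrt f)$. Therefore both $F^*_{\nu_f}$ and $F^*_{\nu_f+T}$ equal $f\psi(r)+\mathrm O_P(g(f))$.

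Claim 1 of Lemma 11 gives $V_f(Y_f)\ge F^*_{\nu_f}-\mathrm o(1)$, which is the lower half of (a).

For the upper half, the $T$ rewards following $\nu_f$ are all successes with conditional probability $p^T$. In that case $V_f(Y_f)\le F^*_{\nu_f+T}$, unless some $F(n,S_n)$ with $n\ge f$ is infinite. By Lemma 10, uniformly in $x$,
$$p^T\Pr\big(V_f(Y_f)>x\big)\le\Pr\big(F^*_{\nu_f+T}>x\big)+\mathrm o(1).$$
This proves (a).

(**STEP 3**) The functions $V_f$ depend on $T$ and $\mu_1$, but not on $\mu_2$. Cover the odds of $(0,\mu_1)$ by countably many compact intervals, and on each choose $\eta>0$ with $\psi'\le-2\eta$. The odds of the elements of $\mathcal S$ then lie in countably many sets $\mathcal A$, one for each interval and each $T$. Lemma 12 concludes, since $p\mapsto r$ is a diffeomorphism. ∎

### 5.3 Examples

**Example 13** (Regret curves). For $\gamma(x)=\mathrm{kl}(x,\mu_1)$, we have
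$$\psi(r)=r\log\frac p{\mu_1}+\log\frac{1-p}{1-\mu_1},\qquad\psi'(r)=\log\frac p{\mu_1}<0.$$
So (5) holds, and Theorem 9 gives statements 3 and 4 of Theorem 4. This completes the proof of that theorem.

Condition (5) also holds for the rate $\gamma(x)=(\mu_1-x)^2/2$ of UCB. In general, it is the analogue of Boone's condition (A8), imposed on the regret curve instead of the index.

**Example 14** (Monotone estimation). The same thresholds answer a question about a single coin. Consider estimates $Q_n\in[0,1]$ of its bias that are functions of $(n,S_n)$, with error $\mathrm O_P(n^{-1/2}(\log n)^\alpha)$ for every bias. They can be almost surely eventually non-increasing for every bias if and only if $\alpha>2$, and for almost every bias if and only if $\alpha>1$.

Existence is Lemma 7, after truncation at 1. For the converse, apply Lemma 12 with $\psi(r)=1/(1+r)$ and $V_f(s)=f(1-Q)$, where $Q$ is the estimate after $s$ successes and $f$ failures. Condition (a) holds because, with probability tending to one, $Q_{\nu_f}$ lies between $Q_f$ and $Q_{\lceil2f/(1-p)\rceil}$. Condition (b) holds because a success at a cliff raises the estimate.

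## 6 Conclusion and Further Work

The sliding regret does separate index policies from randomized ones, but only at the second order. At the first order, a deterministic monotone index can be both optimal and smooth. Doing so on every instance costs $\sqrt{\log t}\,(\log\log t)^{2+\mathrm o(1)}$ in regret, and doing so on almost every instance costs $\sqrt{\log t}\,(\log\log t)^{1+\mathrm o(1)}$. MED pays neither cost.

Several questions remain. We have located the exponents, but we do not have an exact integral test on $g$ for smoothness on every instance. Our lower bounds exclude a null set of values of $\mu_1$, at which a discontinuous index might use the fluctuations of $\hat\mu_1$ as a source of randomness. Like the sliding regret itself, our statements are asymptotic, and we make no claim about Rounded KL-UCB at practical horizons. Finally, with three arms or more, one must also keep the pulls of different bad arms apart, which our construction does not address.

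## Appendix A. Bounds in Expectation

### A.1 Proof of Proposition 5

Let $L:=\log t$ be large. Let $\Pr'$ be the law of the run when $\mu_2$ is replaced by $\mu_1+1/L$. For $n\le L/\kappa$, let $G_n:=\{N_2(t)\le n\}$. Under $\Pr'$, arm 1 is the bad arm and its gap is $1/L$. The finite-time guarantee and Markov's inequality give
$${\Pr}'(G_n)\le{\Pr}'(N_1(t)\ge t/2)\le2CL^{2C}/t.$$

The event $G_n$ involves only the first $n$ rewards of arm 2. Let $\Lambda_n$ be their log-likelihood ratio between $\Pr$ and $\Pr'$. Under $\Pr$, it is a sum of $n$ independent, uniformly bounded terms of mean $\kappa+\mathrm O(1/L)$. Changing measure,
$$\Pr(G_n)\le\Pr(\Lambda_n>L-\sqrt L)+2CL^{2C}e^{-\sqrt L}.$$
If $n\kappa\le L-2\sqrt L$, Hoeffding's inequality bounds the first term by $\exp(-c(L-n\kappa)^2/L)$ for some $c>0$. There are $\mathrm O(\sqrt L)$ other values of $n$. Hence
$$\mathbb E\big[(L/\kappa-N_2(t))^+\big]\le\sum_{0\le n\le L/\kappa}\Pr(G_n)=\mathrm O(\sqrt L).$$
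Together with (2), this gives $\mathbb E|N_2(t)-L/\kappa|=\mathrm O(g(L))$. ∎

### A.2 A Counting Lemma

**Lemma 15.** *Let $0\le b_n=\mathrm O(g(n)/n)$, and let $y=\mu_1+\mathrm O(1/L)$. As $L\to\infty$,*
$$\sum_{n\ge1}\Pr\big(n\,\mathrm{kl}^+(\hat\mu_{2,n}+b_n,y)\le L\big)\le\frac L\kappa+\mathrm O(g(L)).$$

**Proof.** Put $\kappa':=\mathrm{kl}(\mu_2,y)$ and $\lambda:=\log\frac{y(1-\mu_2)}{\mu_2(1-y)}$. By convexity, $\mathrm{kl}^+(x,y)\ge\kappa'-\lambda(x-\mu_2)$ for all $x\ge0$. So the $n$-th event implies
$$\lambda(S_n-n\mu_2)\ge n\kappa'-L-\lambda nb_n.$$
For a large constant $C$ and all $n\ge L/\kappa'+Cg(L)$, the right-hand side is at least $(n\kappa'-L)/2$. By Hoeffding's inequality, these $n$ contribute at most $\sum_n\exp(-c(n\kappa'-L)^2/n)=\mathrm O(\sqrt L)$. Finally, $L/\kappa'=L/\kappa+\mathrm O(1)$. ∎

### A.3 The Expected Regret of Rounded KL-UCB

By Theorem 10 of Garivier and Cappé (2011), under any policy and for $u\ge3$,
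$$\Pr\big(N_1(u)\,\mathrm{kl}^+(\hat\mu_1(u),\mu_1)>\ell(u)\big)\le e\lceil\ell(u)\log u\rceil e^{-\ell(u)}.$$
Since $q_n(x)\ge x$, this also bounds $\Pr(I_1(u)<\mu_1)$. Its sum over $u\le t$ is $\mathrm O(\log\log t)$, with an absolute constant.

Any other pull of arm 2 after the initialization has $I_2(u)\ge\mu_1$. Put $b_n:=11\delta_k$ for $2^k\le n<2^{k+1}$. By (3),
$$\mathbb E[N_2(t)]\le\mathrm O(\log\log t)+\sum_{n\ge1}\Pr\big(n\,\mathrm{kl}^+(\hat\mu_{2,n}+b_n,\mu_1)\le\ell(t)\big).$$
Lemma 15 with $L=\ell(t)$ gives (2).

For the finite-time guarantee, note that $b_n\le Cn^{-1/3}$ for a constant $C$ independent of the instance. Suppose that $n>2\ell(t)/\Delta^2+(4C/\Delta)^3$. By Pinsker's inequality, the $n$-th event then implies $\hat\mu_{2,n}>\mu_2+\Delta/4$. These probabilities sum to at most $8/\Delta^2$. So $\mathbb E[N_2(t)]=\mathrm O(\log(t)/\Delta^3)$, uniformly over instances. ∎

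### A.4 Proof of Proposition 6

As in Agrawal and Goyal (2013) and Bian and Jun (2022), we charge the pulls of arm 2 to those of arm 1. Let $p_a$ be the conditional probability of pulling arm $a$ at the current round, and let $x:=\mu_1-\Delta/2$. We sort the rounds into three types.

(**STEP 1**) Rounds with $\hat\mu_2>\mu_2+\Delta/4$ account for at most $8/\Delta^2$ pulls of arm 2 in expectation.

(**STEP 2**) In the other rounds with $\hat\mu_1\le x$, we have $p_2\le e^{N_1\mathrm{kl}(\hat\mu_1,x)}p_1$. For $y\le x$, we have $\Pr(\hat\mu_{1,m}=y)\le e^{-m\,\mathrm{kl}(y,\mu_1)}$ and $\mathrm{kl}(y,\mu_1)-\mathrm{kl}(y,x)\ge\mathrm{kl}(x,\mu_1)\ge\Delta^2/2$. So these rounds contribute at most
$$\sum_{m\ge1}\mathbb E\big[e^{m\,\mathrm{kl}(\hat\mu_{1,m},x)}\mathbf 1(\hat\mu_{1,m}\le x)\big]\le\sum_{m\ge1}(m+1)e^{-m\Delta^2/2}=\mathrm O(\Delta^{-4}).$$

(**STEP 3**) In the remaining rounds,
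$$p_2\le e^{-N_2\mathrm{kl}(\hat\mu_2,\hat\mu_1)}p_1\le e^{-N_2\Delta^2/8}p_1.\tag{7}$$
Hence those with $N_1\le m$ contribute at most $8\log(m)/\Delta^2+1$. Taking $m=t$ proves the finite-time guarantee.

Now let $L:=\log t$. The rounds of this type with $N_1\le L^3$ contribute $\mathrm O(\log L)$. Outside an event of probability $\mathrm O(L^2/t^2)$, all the others have $\hat\mu_1\ge y:=\mu_1-1/L$. Among these, the rounds with $N_2\,\mathrm{kl}^+(\hat\mu_2,y)>L$ have $p_2\le1/t$ and contribute at most 1. Lemma 15 with $\alpha=0$ and $b_n=0$ bounds the rest. This proves (2) with $\alpha=0$.

(**STEP 4**) By Lemma 2, almost surely all late rounds are of the third type. By (7), the probability that arm 2 is pulled in such a round within $T$ steps after its $n$-th pull is at most $Te^{-n\Delta^2/8}$. This is summable in $n$, so MED is smooth. ∎

## Appendix B. Proof of Lemma 12

We use two standard facts. First, let $(Z_n)$ be non-negative and non-decreasing, with $\mathbb E[Z_n]\to\infty$. The Paley–Zygmund inequality gives
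$$\Pr(Z_n\to\infty)\ge\limsup_n\frac{\mathbb E[Z_n]^2}{4\,\mathbb E[Z_n^2]}.\tag{8}$$
Second, the atoms of $\mathrm{Bin}(n,p)$ have mass at most $(np(1-p))^{-1/2}$. Since $\Pr_r(Y_d=x)=(1-p)\Pr(\mathrm{Bin}(x+d-1,p)=x)$, we get for all $d\ge1$ that
$$\max_x{\Pr}_r(Y_d=x)\le\sqrt{2/(dp)}.\tag{9}$$

### B.1 Accuracy Creates Cliffs

For an integer $\Gamma\ge3$, let $\mathcal A_\Gamma$ be the set of $r\in[a,b]$ such that:

- for every $f\ge\Gamma$, there is $s\in\mathbb N$ with $|s-fr|\le\Gamma g(f)$ and $|V_f(s)-f\psi(r)|\le\Gamma g(f)$;
- $\Pr_r(\exists f\ge\Gamma:\ Y_f\text{ is a cliff of }V_f)\le1/2$.

By (a), (b) and $Y_f=fr+\mathrm O_P(\sqrt f)$, we have $\mathcal A\subseteq\bigcup_\Gamma\mathcal A_\Gamma$. Each $\mathcal A_\Gamma$ is closed. This is clear for the first condition, and the probability in the second is a supremum of continuous functions of $r$. So it is enough to show that $\mathcal A_\Gamma$ has empty interior if $\alpha=2$, and is null if $\alpha=1$. Smaller values of $\alpha$ only shrink $\mathcal A$.

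Fix $\Gamma$. Hitting infinitely many cliffs is invariant under finite permutations of the steps of $(Y_f)$. By the Hewitt–Savage law,
$$r\in\mathcal A_\Gamma\ \Longrightarrow\ {\Pr}_r(Y_f\text{ is a cliff of }V_f\text{ for infinitely many }f)=0.\tag{10}$$

Put $K:=3\Gamma(1+\eta)/\eta$ and $w_f:=Kg(f)/f$.

**Claim.** *Let $f\ge\Gamma$, and let $r,r'\in\mathcal A_\Gamma$ with $r'-r\ge w_f$. Then $V_f$ has a cliff $s$ with $s/f\in[r-w_f,r'+w_f]$.*

Indeed, let $u,u'$ be the points given by the first condition for $r,r'$. They satisfy $u<u'$ and
$$V_f(u')-V_f(u)\le-2\eta f(r'-r)+2\Gamma g(f).$$
If there were no cliff in $[u,u')$, the same difference would be at least $-\eta\big(f(r'-r)+2\Gamma g(f)\big)$. Then $\eta f(r'-r)\le2\Gamma(1+\eta)g(f)$, which contradicts $r'-r\ge w_f$. This proves the claim.

### B.2 Empty Interior When $\alpha=2$

Suppose that $\mathcal A_\Gamma$ contains an interval. We construct a point of this interval that violates (10).

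(**STEP 1**) Let $n_i:=(i!)^6$. For large $i$, we have $3w_{n_i}\le n_{i-1}^{-1/2}$, since this amounts to $3K(\log n_i)^2\le i^3$. Starting from a large index, we build nested closed intervals $J_i\subseteq\mathcal A_\Gamma$ of length $n_i^{-1/2}$.

Given $J_{i-1}$, choose a closed subinterval $J'$ of length $3w_{n_i}$, and apply the Claim to its two trisection points. As $w_f$ is eventually decreasing, we obtain for each $f\in[n_i,2n_i)$ a cliff $s_f$ of $V_f$ with $s_f/f\in J'$.

Cover $J'$ by at most $4K(\log n_i)^2$ closed subintervals of length $n_i^{-1/2}$. One of them, which we call $J_i$, contains $s_f/f$ for all $f$ in a set $D_i\subseteq[n_i,2n_i)$ of size
$$d_i:=\left\lfloor\frac{n_i}{4K(\log n_i)^2}\right\rfloor.$$
Let $r$ be the common point of the intervals $J_i$. Then $|s_f-fr|\le\sqrt{2f}$ for all $f\in D_i$.

(**STEP 2**) Work under $\Pr_r$, and set
$$X_i:=\frac1{\sqrt{d_i}}\sum_{f\in D_i}\mathbf 1(Y_f=s_f),\qquad\beta_i:=\sqrt{\frac{d_i}{n_i}}\asymp\frac1{i\log i}.$$
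By the local limit theorem, $\Pr_r(Y_f=s_f)\asymp n_i^{-1/2}$ for $f\in D_i$. So $\mathbb E[X_i]\asymp\beta_i$, and these expectations have infinite sum.

The elements of $D_i$ are distinct integers. Hence (9) and the independence of increments give
$$\mathbb E[X_i^2]\le\frac{C}{\sqrt{n_i}}\Big(1+\sum_{d=1}^{d_i}d^{-1/2}\Big)\le C'\beta_i.$$
If $i<j$, $f\in D_i$ and $f'\in D_j$, then $f'-f\ge n_j/2$. So (9) also gives $\mathbb E[X_iX_j]\le C\beta_i\beta_j$.

By (8) applied to the partial sums of $(X_i)$, we have $\sum_iX_i=\infty$ with positive probability. This contradicts (10). ∎

### B.3 Measure Zero When $\alpha=1$

Here the constants $c,c_0,C$, and those implied by $\asymp$, depend only on $[a,b]$. Suppose that $\mathcal A_\Gamma$ has positive measure, and let $0<\epsilon\le1/24$. By Lebesgue's density theorem, there is a closed interval $J\subseteq[a,b]$ of positive length with $|J\setminus\mathcal A_\Gamma|\le\epsilon|J|$.

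(**STEP 1**) For large $f$, cut out of $J$ at least $|J|/(8w_f)$ consecutive cells, each made of six intervals of length $w_f$. In all but $\epsilon|J|/w_f$ of the cells, the second and fourth intervals both meet $\mathcal A_\Gamma$. For each such cell, the Claim gives a cliff $s$ with $s/f$ in the first five intervals.

Keeping one cliff in each such cell, we obtain a set $B_f\subseteq fJ$ of cliffs with $|B_f|\asymp|J|/w_f$. Its elements are at least $h_f:=fw_f=Kg(f)$ apart.

(**STEP 2**) Draw the bias $p$ uniformly in $(0,1)$, and write $\Pr$ for the resulting law. Integrating over $p$ gives
$$\Pr(Y_f=s)=\frac f{(s+f)(s+f+1)}\le\frac1f.\tag{11}$$
It follows that $\Pr(Y_f\in B_f)\asymp|J|/h_f$.

Fix $s\in B_f$ and $d\ge1$. Given $Y_f=s$, the bias has law $\mathrm{Beta}(s+1,f+1)$. Let $\pi$ be the conditional law of $Y_{f+d}-s$. Then
$$\frac{\pi(x+1)}{\pi(x)}=\frac{(x+d)(x+s+1)}{(x+1)(x+s+f+d+2)}.$$
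The numerator minus the denominator is a decreasing affine function of $x$, so $\pi$ is unimodal.

Consider a set whose elements are at least $h$ apart, and discard the element nearest to the mode on each side. Every other element has mass at most the average of $\pi$ over the gap leading from it toward the mode. These gaps are disjoint, so the set has mass at most $1/h+2\max\pi$.

We bound $\max\pi$ in two ways. Under the Beta law, $1/p$ has mean $(s+f+1)/s\le C$, so (9) gives $\max\pi\le C/\sqrt d$. The Beta density is at most $C\sqrt f$, so (11) gives $\max\pi\le C\sqrt f/d$. Therefore
$$\Pr(Y_{f+d}\in B_{f+d}\mid Y_f=s)\le\frac1{h_{f+d}}+C\min\Big(\frac1{\sqrt d},\frac{\sqrt f}d\Big).\tag{12}$$

(**STEP 3**) With both sums starting from a large index, set
$$Z_n:=\sum_{f\le n}\frac{\mathbf 1(Y_f\in B_f)}{\sqrt f},\qquad\sigma_n:=\sum_{f\le n}\frac1{h_f\sqrt f}=\sum_{f\le n}\frac1{Kf\log f}\longrightarrow\infty.$$
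We have $\mathbb E[Z_n]\asymp|J|\sigma_n$. Splitting the sum at $d=f$, we also have
$$\sum_{d\ge1}\frac1{\sqrt{f+d}}\min\Big(\frac1{\sqrt d},\frac{\sqrt f}d\Big)\le4.$$
So (12) gives $\mathbb E[Z_n^2]\le C|J|\sigma_n(1+\sigma_n)$. By (8),
$$\Pr(Y_f\in B_f\text{ for infinitely many }f)\ge c_0|J|,$$
where $c_0>0$ depends neither on $J$ nor on $\epsilon$.

On this event, almost surely, the odds $r=\lim_fY_f/f$ belong to $J$, and by (10) they do not belong to $\mathcal A_\Gamma$. The density of $r$ is $(1+r)^{-2}\le1$, so the event has probability at most $\epsilon|J|$. Choosing $\epsilon<c_0$ gives a contradiction. ∎
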